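# The Precision Required to Specify a Boolean Perceptron to within a Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean perceptron accepts those vectors in $\{0,1\}^n$ that satisfy a given linear inequality. It can be described by its weights or by the average of its satisfying assignments. Existing bounds on the precision needed in either description measure error as a fraction of all $2^n$ vectors, so they say little about perceptrons that are rarely satisfied. We consider *relative* error, in which the number of mistakes is divided by the number of satisfying assignments.

We show that every satisfiable perceptron can be approximated to relative error $\epsilon$ by one whose weights are integers of $O(\epsilon^{-1/2}\log^6(n/\epsilon))$ bits. For $1/n\le\epsilon\le1/\log n$, some perceptrons need $\Omega(\epsilon^{-1/2}\log n)$ bits. The average satisfying assignment is exponentially worse. To guarantee a small constant relative error, it must in the worst case be known to $\Theta(n)$ bits per coordinate, even if the only competitors are other perceptrons. Marginals of higher order avoid this obstacle. Those of order $O(\log^2(n/\epsilon))$, known to within $2^{-O(\log^3(n/\epsilon))}$, identify any satisfiable perceptron to relative error $\epsilon$ among all perceptrons, and also among all boolean functions with at least as many satisfying assignments. The upper bounds are information-theoretic.

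**Key words.** Threshold functions, Chow parameters, knapsack constraints, relative error, restricted focus of attention

## 1 Introduction

We identify a boolean function with its set of satisfying assignments, so that a *perceptron* is a set $F=\{\mathbf x\in\{0,1\}^n:\mathbf w\cdot\mathbf x\le t\}$. By Chow's theorem [5], no other boolean function has both the same size and the same center of gravity as $F$. Goldberg [9] proved that quasi-polynomial precision in these quantities determines $F$ on all but a fraction $\epsilon$ of the cube.

When $|F|\le\epsilon2^n$, the function that rejects everything already meets that guarantee, and the learning rule of [9] outputs this function when positive examples are rare. Yet a perceptron of exponentially small density is an ordinary object: it is the feasible set of a tight knapsack constraint. Its center of gravity can be estimated from positive examples however rare they are. The appropriate measure of the quality of an estimate $G$ is then the *relative error* $|F\triangle G|/|F|$.

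We ask how much precision is needed for small relative error, with no assumption about density. We answer this for three descriptions of $F$.

1. **Weights.** Integer weights of $O(\epsilon^{-1/2}\log^6(n/\epsilon))$ bits always suffice (Theorem 2). This is optimal up to logarithmic factors for all $\epsilon$ between $n^{-2}$ and a small constant. For $1/n\le\epsilon\le1/\log n$, weights as large as $n^{\Omega(1/\sqrt\epsilon)}$ can be necessary (Theorem 3).

2. **The average satisfying assignment.** There are two perceptrons at constant relative distance whose centers of gravity are $2^{-\Omega(n)}$ apart, and whose sizes have ratio $1\pm2^{-\Omega(n)}$ (Theorem 4). Distinct perceptrons have centers at least $4^{-n}$ apart, so the exponent has the right order.

3. **Marginals of higher order.** The marginals of order $O(\log^2(n/\epsilon))$ of a random satisfying assignment, known to quasi-polynomial precision, determine $F$ to relative error $\epsilon$. The competitors may be any perceptrons, or any boolean functions at least as large as $F$ (Theorem 5). For the latter competitors and $\epsilon=1/n$, order $\Omega(\sqrt{\log n/\log\log n})$ is necessary at this precision (Theorem 6).

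Goldberg regards the center of gravity as a more robust description than the weights, and suggests that better bounds may hold when both functions are perceptrons. For constant relative error, the comparison of precision goes the other way. Polylogarithmically many bits per weight are enough, while the center of gravity needs linearly many bits per coordinate, even between two perceptrons. The short weights have to be chosen afresh, since rounding the given ones does not work in general.

### 1.1 Background and Previous Results

Every perceptron has an exact representation with weights of $O(n\log n)$ bits [17], and Håstad [11] showed that this many can be needed. For absolute error, Servedio [19] found approximators with small weights, and O'Donnell and Servedio [18] proved a robust form of Chow's theorem that does not depend on $n$. De, Diakonikolas, Feldman and Servedio [6] developed Goldberg's geometric method further. They showed that precision $\epsilon^{O(\log^2(1/\epsilon))}$ and weights $\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$ suffice.

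For a perceptron of density $p$, these results have to be applied with error $\epsilon p$. They then give nothing beyond the exact bounds once, say, $p\le2^{-\sqrt n}$. We know of no earlier subexponential bound on the weights needed to approximate an arbitrary perceptron to a small constant relative error.

Multiplicative guarantees are familiar from approximate counting. Dyer [8] rounds a knapsack constraint to weights of size $O(n^2)$, but the feasible set may grow by a factor $n+1$. Gopalan et al. [10] achieve a factor $1+\epsilon$, but their approximator is a branching program. Relative error also arises in learning from satisfying assignments [7] and in property testing [4]. Keller and Klein [14] study the Fourier structure of perceptrons of small density.

The closest work on weights is that of Long and Servedio [16], who approximate perceptrons over Hamming balls. For balls of fixed radius they give upper and lower bounds exponential in powers of $1/\epsilon$. The case $r=1$ of our Theorem 3 is a lower bound of that kind; its new feature is the factor $\log n$.

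Several of our tools have known antecedents.

- Lemma 1 uses standard exponential tilting.
- Lemma 2 is an inverse Littlewood–Offord statement of the type due to Arak (see [1]). Its proof combines the dissociated sets of Tao and Vu [21] with a scanning procedure like that of Kleitman and Winston [15].
- Lemma 3 uses the linear programming argument of [17] and the doubling of variables from [12].
- Lemma 4 is in the spirit of inference from comparisons [13].
- Theorem 6 is a sparse, dual form of Beigel's argument [2], with interpolation at squares as in [20].

### 1.2 Notation and Terminology

Let $V=\{0,1\}^n$, where $n\ge2$. Perceptrons to be approximated or estimated are assumed non-empty. For non-empty $G\subseteq V$, let $U_G$ be the uniform distribution on $G$ and let $\mu(G)$ be its mean. Logarithms written $\log$ have base 2. We assume $0<\epsilon\le1/2$ and put
$$L=\lceil\log(n/\epsilon)\rceil .$$
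All implied constants are absolute.

Coordinates are also called *items*, and $\mathbf x$ *contains* item $i$ if $x_i=1$. We write $|\mathbf x|$ for the number of items in $\mathbf x$, and $\mathbf x_E$ for its restriction to a set $E$ of items. The *slack* of $\mathbf x$ is $s(\mathbf x)=t-\mathbf w\cdot\mathbf x$.

A representation of $F$ is *normal* if all $w_i\ge0$, $t>0$, and no vertex has slack 0. We can arrange this by complementing variables and slightly increasing $t$. Complementing variables affects none of the questions we study.

For a list $\mathbf h$ of real numbers, which we call *anchors*, define the *grid*
$$\Gamma(\mathbf h,B)=\{\mathbf c\cdot\mathbf h:\ \mathbf c\text{ an integer vector},\ \|\mathbf c\|_1\le B\}.$$

## 2 Geometric Results

The section is arranged as follows.

1. Lemma 1 shows that $U_F$ is at most a polynomial multiple of a product distribution. Lemma 2 describes the weights of a slab that has noticeable probability under such a distribution.
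2. Theorem 1 deduces that all the weights lie close to a grid with $O(L)$ anchors, apart from those of some exceptional items. A typical satisfying assignment contains only $O(L)$ exceptional items.
3. Lemma 3 shortens the weights while preserving every small inequality that involves at most two exceptional items. Lemma 4 shows that, after adding suitable anchors, such inequalities classify nearly every relevant vertex.
4. Theorem 2 combines these results into the upper bound on weights. Theorem 3 is the lower bound.

**Lemma 1.** *Let $D=8(n+1)^6$. Any normal representation of $F$ can be multiplied by a positive constant so that*
$$Z:=\sum_{\mathbf x\in V}e^{s(\mathbf x)}\le D|F|.$$
*With this scaling, $P(\mathbf x)=e^{s(\mathbf x)}/Z$ is a product distribution with $p_i:=P(x_i=1)=1/(1+e^{w_i})\le1/2$, and $U_F\le D\cdot P$ pointwise.*

**Proof.** For every scaling, $P$ is the stated product distribution, and the expected slack is $t-\sum_iw_ip_i$. This tends to 0 as the scale tends to 0. It tends to infinity with the scale, because $w_ip_i\le1$. Choose the scale so that the expected slack is 1.

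The variance of $s$ is at most $\sum_iw_i^2e^{-w_i}\le n$. By Cantelli's inequality, each of the events $s>0$ and $s<2$ has probability at least $1/(n+1)$.

Put $A=\ln(4(n+1)^3)>2$, and draw $\mathbf y,\mathbf z$ independently from $P$. With probability at least
$$(n+1)^{-2}-2ne^{-A}\ge\tfrac12(n+1)^{-2},$$
we have $s(\mathbf y)<2$ and $s(\mathbf z)>0$, and neither vector contains an item of weight above $A$.

Change $\mathbf y$ into $\mathbf z$ one coordinate at a time, in a fixed order. On the above event, the first vector with positive slack has slack at most $A$. Each of the $n+1$ vectors in the sequence has distribution $P$, so
$$\tfrac12(n+1)^{-3}\le P(0<s\le A)\le e^A|F|/Z .$$
This gives $Z\le D|F|$. Finally, $P(\mathbf x)\ge1/Z$ for $\mathbf x\in F$. □

**Lemma 2.** *Let $P$ be a product distribution on $V$ with all $p_i\le1/2$. Suppose that $\mathbf w\cdot\mathbf x$ lies in some closed interval of length $\sigma$ with probability at least $\alpha>0$. Then there are sets $H$ and $E$ of items with*
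$$|H|\le\log(3/\alpha),\qquad\sum_{i\in E}p_i\le\ln(3/\alpha),$$
*such that each $w_i$ with $i\notin E$ is within $\sigma$ of a sum $\sum_{j\in H}c_jw_j$ with $c_j\in\{0,\pm1\}$.*

**Proof.** Call a set of items *separated* if the total weights of any two distinct subsets of it differ by more than $\sigma$. Let $y_1,\dots,y_n$ be independent bits with $\Pr(y_i=1)=2p_i$. Start with $H=E=\emptyset$ and scan $i=1,\dots,n$. If $H\cup\{i\}$ is separated, add $i$ to $E$, and if in addition $y_i=1$, add $i$ to $H$.

The set $H$ stays separated. If $i\notin E$, then at the time of scanning $i$, two subsets of $H\cup\{i\}$ had weights within $\sigma$ of each other. Exactly one of them contains $i$, so $w_i$ has the required approximation.

Let $\Pi=\prod_{i\in E}(1-p_i)^{-1}$. Since $\mathbb E[2^{-y_i}]=1-p_i$, the quantity $2^{-|H|}\Pi$ is a martingale during the scan. Thus
$$\mathbb E[2^{-|H|}\Pi]=1.\tag{1}$$

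If $\mathbf z$ is uniform on $V$ and independent of $\mathbf y$, the vector with coordinates $x_i=y_iz_i$ has distribution $P$. Given $\mathbf y$ and the coordinates of $\mathbf z$ outside $H$, at most one value of $\mathbf z_H$ puts $\mathbf w\cdot\mathbf x$ in the interval. Hence $\mathbb E[2^{-|H|}]\ge\alpha$.

Outcomes with $2^{-|H|}<\alpha/3$ contribute at most $\alpha/3$ to this expectation. By (1), so do outcomes with $\Pi>3/\alpha$. Some outcome is therefore of neither type, and for it $\sum_{i\in E}p_i\le\ln\Pi\le\ln(3/\alpha)$. □

**Theorem 1.** *Let $F$ have a normal representation scaled as in Lemma 1. There are a number $\sigma>0$, a set $E$ of items, and a list $\mathbf h$ of $O(L)$ anchors including $h_0=\sigma/(2n)$, with the following properties.*

1. *At most $\epsilon|F|$ members of $F$ have slack less than $\sigma$.*
2. *For each $i\notin E$ there is $\tilde w_i\in\Gamma(\mathbf h,3n)$ with $w_i\le\tilde w_i\le w_i+h_0$.*
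3. *$\sum_{i\in E}p_i\le\sum_{i\in E}e^{-w_i}=O(L)$.*

**Proof.** Let $\sigma$ be the least number with $U_F(s\le\sigma)\ge\epsilon$. It is positive, and property 1 holds. By Lemma 1, $P(0\le s\le\sigma)\ge\epsilon/D$.

Apply Lemma 2 with $\alpha=\epsilon/D$, and let $\mathbf h$ consist of $h_0$ and the weights of the items in $H$. For $i\notin E$, write $w_i=g+\eta$, where $g$ is the signed sum from that lemma and $|\eta|\le\sigma$. Then $\tilde w_i=g+\lceil\eta/h_0\rceil h_0$ satisfies property 2. Property 3 follows from $p_i\le e^{-w_i}\le2p_i$. □

The set $E$ may be large, so we cannot make all its weights into anchors. In the next lemma, only the number of anchors appears in the exponent.

**Lemma 3.** *Let $v_1,\dots,v_N$ and $h_1,\dots,h_b$ be real numbers, where $N\ge0$ and $b\ge1$, and let $B\ge1$. There are integers $v_i'$ and $h_j'$, of absolute value at most $2((2N+b)B)^{b+1}$, such that*
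$$\sum_{i\in A}v_i+\mathbf c\cdot\mathbf h\qquad\text{and}\qquad\sum_{i\in A}v'_i+\mathbf c\cdot\mathbf h'$$
*have the same sign (positive, zero or negative) whenever $|A|\le2$ and $\mathbf c$ is an integer vector with $\|\mathbf c\|_1\le B$.*

**Proof.** Introduce unknowns $\mathbf y,\mathbf z\in\mathbb R^N$ and $\mathbf u\in\mathbb R^b$. For all $i,j$ and all admissible $\mathbf c$, consider the forms
$$y_i-z_j+\mathbf c\cdot\mathbf u,\qquad y_i+\mathbf c\cdot\mathbf u,\qquad-z_j+\mathbf c\cdot\mathbf u,\qquad\mathbf c\cdot\mathbf u .$$
Require each to be $\ge1$, $=0$ or $\le-1$, according to its sign at $(\mathbf y,\mathbf z,\mathbf u)=(\mathbf v,-\mathbf v,\mathbf h)$. A multiple of that point is feasible. The constraint matrix has full column rank, so the feasible region has a vertex. This vertex solves a nonsingular square subsystem whose right-hand sides lie in $\{0,\pm1\}$.

In the columns belonging to $\mathbf y$ and $\mathbf z$, each row has at most one $1$, at most one $-1$, and no other nonzero entry. These columns therefore form a totally unimodular matrix. Each determinant in Cramer's rule has at most $b+1$ other columns. Expanding along those columns bounds it by $((2N+b)B)^{b+1}$.

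Multiply the vertex by the absolute value of the determinant of the subsystem. This gives an integer point within that bound, at which every form has the prescribed sign. Put $v'_i=y_i-z_i$ and $\mathbf h'=2\mathbf u$. Then
$$v'_i+v'_j+\mathbf c\cdot\mathbf h'=(y_i-z_j+\mathbf c\cdot\mathbf u)+(y_j-z_i+\mathbf c\cdot\mathbf u),$$
and both terms have the sign of $v_i+v_j+\mathbf c\cdot\mathbf h$. The cases $|A|\le1$ follow in the same way from the remaining forms. □

The following count is the source of the exponent $1/2$.

**Observation 1.** *Let $f$ map $\{0,\dots,m\}^3$ into a totally ordered set. Call a triple* extreme *if $f$ is strictly smaller there than at every triple that agrees with it in exactly one position. There are at most $3(m+1)$ extreme triples.*

**Proof.** Two extreme triples cannot agree in exactly one position. Hence agreement in at least two positions is an equivalence relation on them, and inequivalent triples agree nowhere. The members of a class differ from one another in a single common position. A class of size $q$ thus uses $q+2$ of the $3(m+1)$ pairs (position, value), and different classes use different pairs. □

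**Lemma 4.** *Let $X_1,\dots,X_k$ be independent real random variables with finite ranges, and fix $\mathbf h$ and $B$. Extend $\mathbf h$ to a list $\mathbf h^*$ by adding $km$ independent copies of each $X_i$. With probability at least $1-3k^2/m^2$, the following holds for every $g\in\Gamma(\mathbf h,B)$ with $\sum_iX_i\le g$.*

*There are a partition of $\{1,\dots,k\}$ into sets $A_0,\dots,A_k$ of size at most 2, some possibly empty, and numbers $g_0,\dots,g_k\in\Gamma(\mathbf h^*,2^k(B+k))$, such that*
$$\sum_{i\in A_l}X_i\le g_l\quad(0\le l\le k),\qquad\sum_lg_l=g.\tag{2}$$

**Proof.** We use rounds $i=k,k-1,\dots,1$, and reserve $m$ copies of every variable for each round. Put $B_k=B$ and $B_{i-1}=2B_i+k$, so that $B_0\le2^k(B+k)$. Let $\Gamma_i$ be the grid with bound $B_i$ whose anchors are $\mathbf h$ and the copies reserved for rounds $k,\dots,i+1$. Define
$$\operatorname{gap}_i(y)=\min\{g-y:\ g\in\Gamma_i,\ g\ge y\},$$
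where the minimum of the empty set is $\infty$.

Fix $i$, and let $J$ be either empty or a single index greater than $i$. Put
$$Y_1=\sum_{j\in J}X_j,\qquad Y_2=X_i,\qquad Y_3=X_1+\dots+X_{i-1}.$$
Let $Y_c^0=Y_c$, and form independent copies $Y_c^1,\dots,Y_c^m$ from the samples of round $i$. All of these are independent of $\Gamma_i$. The distribution of the array
$$f(a_1,a_2,a_3)=\operatorname{gap}_i(Y_1^{a_1}+Y_2^{a_2}+Y_3^{a_3})$$
is therefore unchanged by permuting the values of any one argument. By Observation 1, $(0,0,0)$ is extreme with probability at most $3/m^2$. There are at most $k^2$ pairs $(i,J)$. Assume from now on that $(0,0,0)$ is extreme for none of them.

We maintain the following invariant. At the start of round $i$, the indices not yet assigned to a part form a set $J\cup\{1,\dots,i\}$ as above, and they have a budget $g\in\Gamma_i$ with $Y_1+Y_2+Y_3\le g$. This holds initially with $J=\emptyset$.

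Since $(0,0,0)$ is not extreme, there are $c\in\{1,2,3\}$, a sum $z$ of at most $k$ samples of round $i$, and $g'\in\Gamma_i$, such that
$$0\le g'-(Y_c+z)\le g-(Y_1+Y_2+Y_3).$$
Thus $Y_c\le g'-z$, and the other two $Y$'s have sum at most $g-g'+z$. These two budgets lie in $\Gamma_{i-1}$ and add up to $g$.

According as $c=1$, $2$ or $3$, take $A_i$ to be $J$, $\{i\}$ or $J\cup\{i\}$, with its corresponding budget. The remaining indices, with the other budget, satisfy the invariant for $i-1$. After the last round at most one index remains, and we let $A_0$ be the remaining set, with the remaining budget. □

**Theorem 2.** *For every non-empty perceptron $F\subseteq V$ there is a perceptron $G$ with $|F\triangle G|\le\epsilon|F|$ whose weights and threshold are integers of absolute value at most*
$$2^{O(\epsilon^{-1/2}\log^6(n/\epsilon))}.$$

**Proof.** We obtain error $3\epsilon$, which suffices after rescaling $\epsilon$. Apply Theorem 1, and put $\tilde w_i=w_i$ for $i\in E$. The set $\tilde F=\{\mathbf x:\tilde{\mathbf w}\cdot\mathbf x\le t\}$ lies inside $F$ and contains every vertex of slack at least $\sigma$. Hence $|F\setminus\tilde F|\le\epsilon|F|$. Choose $t^+>t$ such that $\tilde{\mathbf w}\cdot\mathbf x\ge t^+$ for all $\mathbf x\notin\tilde F$.

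*Step 1: confining the errors to a small set.* Let $k=CL$ for a sufficiently large integer constant $C$. Number the items of $E$ as $1,2,\dots$ in order of nondecreasing weight. Divide them into consecutive blocks, where a block starting at $i$ has $\lfloor i/2k\rfloor+1$ items (the last block may be shorter). There are $O(k\log n)$ blocks. The first item $\varphi(i)$ of the block containing $i$ satisfies
$$\varphi(i)\ge i-\lfloor i/2k\rfloor\ge\lceil i/2\rceil.\tag{3}$$

Put $w^-_i=w_{\varphi(i)}$ for $i\in E$, and $w_i^-=\tilde w_i$ otherwise. Define
$$F^+=\{\mathbf x:\mathbf w^-\cdot\mathbf x\le t\}\supseteq\tilde F,\qquad K=\{\mathbf x\in F^+:|\mathbf x_E|\le k\}.$$
By (3), $\sum_{i\in E}e^{-w_i^-}\le2\sum_{i\in E}e^{-w_i}=O(L)$. Using Lemma 1, for $C$ large enough,
$$|F^+\setminus K|\le\sum_{\mathbf x\in V}2^{|\mathbf x_E|-k}e^{t-\mathbf w^-\cdot\mathbf x}\le2^{-k}Z\prod_{i\in E}(1+2e^{-w_i^-})\le\epsilon|F|.\tag{4}$$

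We claim that $|K|\le2|F|$. Consider the residue classes modulo $2k$ of the items in $E$. Each member of $K$ avoids at least half of these classes, so some class is avoided by at least half the members of $K$. Delete that class and renumber the surviving items of $E$ consecutively. Item $i$ receives a number at most $i-\lfloor i/2k\rfloor\le\varphi(i)$. Now replace each item by the original item having its new number, whose weight is at most $w_i^-$. This maps those members of $K$ injectively into $\tilde F$, proving the claim.

*Step 2: choosing anchors.* Call a block *large* if it has more than $k^2$ items. The *base anchors* are $\mathbf h$, $t$, $t^+$, the first weight of every block, and all weights in blocks that are not large. Put $m=\lceil5k/\sqrt\epsilon\rceil$. From each large block draw $k^2m$ items, independently and uniformly, and add their weights as anchors. The total number of anchors is
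$$b=O(k^3m\log n)=O(L^5/\sqrt\epsilon).$$

Partition $K$ into *cells*. A cell is specified by all the coordinates outside the large blocks, together with the number of items taken from each large block. Since $\mathbf w^-$ is constant on blocks, every vertex with the specification of a cell belongs to $K$.

Fix a cell, and let $a$ be the contribution of its specified coordinates to $\tilde{\mathbf w}\cdot\mathbf x$. Both $t-a$ and $t^+-a$ lie in the grid on the base anchors with bound $B=3n^2+1$. Draw the prescribed numbers of items from the large blocks, independently and uniformly, and let $X_1,X_2,\dots$ be their weights. There are at most $k$ items, so they are distinct with probability at least $1/2$. Conditional on this, they give a uniform member of the cell.

The sampled anchors include enough copies to apply Lemma 4 to the $X_i$, and also to the $-X_i$. Call a vertex of the cell *certified* in either of two cases:

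- It lies in $\tilde F$, and its inequality $\sum X_i\le t-a$ has a decomposition (2).
- It lies outside $\tilde F$, and its inequality $\sum(-X_i)\le a-t^+$ has a decomposition (2).

The expected fraction of uncertified vertices in the cell is at most $2\cdot2\cdot3k^2/m^2\le\epsilon/2$. Since $|K|\le2|F|$, we may fix the samples so that at most $\epsilon|F|$ members of $K$ are uncertified.

*Step 3: shortening the weights.* Apply Lemma 3 to all the anchors, taking the $v_i$ to be the weights in large blocks and the coefficient bound to be
$$B^*=(k+2)2^k(B+k)=2^{O(L)}.$$
For an item in a large block let $w'_i=v'_i$. Every other $\tilde w_i$ is a base anchor or has a fixed expression in base anchors from Theorem 1. Obtain $w'_i$ by substituting the new anchors in this expression. Let $t'$ be the new value of the anchor $t$, and put $G=\{\mathbf x:\mathbf w'\cdot\mathbf x\le t'\}$. These integers have $O(bL)=O(L^6/\sqrt\epsilon)$ bits.

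Lemma 3 preserves each relation in (2), as well as $t<t^+$. Adding the preserved relations shows that $G$ agrees with $\tilde F$ on every certified vertex. If $\mathbf x\notin F^+$, the relations $\tilde w_i\ge w_i^-$ and $\mathbf w^-\cdot\mathbf x>t$ are also preserved, so $\mathbf x\notin G$. Together with (4), this gives $|\tilde F\triangle G|\le2\epsilon|F|$. □

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $M\ge12$, $1\le r\le M^2$ and $n\ge64^rM$ be integers. There is a perceptron $F\subseteq V$ such that every integer-weight perceptron $G$ with $|F\triangle G|\le(c/M^2)|F|$ has a weight of absolute value at least $2^{rM/12-3}$.*

*In particular, relative error $\epsilon$ can require $\Omega(\epsilon^{-1/2})$ bits when $\epsilon\ge n^{-2}$ is sufficiently small. It can require $\Omega(\epsilon^{-1/2}\log n)$ bits when $n$ is large and $1/n\le\epsilon\le1/\log n$.*

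**Proof.** Put $R=rM$ and $Q=2^r$. The *level* of an index $i\in\{1,\dots,R\}$ is $\ell(i)=\lceil i/M\rceil$. For each $i$ create two classes of items:

- A class $X_i$ of $Q^32^{\ell(i)}$ items, each of weight $2+\eta3^i$.
- A class $Y_i$ of $Q^64^{-\ell(i)}$ items, each of weight $3-2\eta3^i$.

This uses at most $2MQ^4+MQ^6/3\le n$ items. Give any other items weight 8. Let the threshold be 7, and take $\eta>0$ sufficiently small.

Consider the weight of a vertex at $\eta=0$. If it is at most 6, the vertex is accepted, and there are $O(M^3Q^{12})$ such vertices. If it is at least 8, the vertex is rejected. If it is 7, the vertex consists of three items from some $X_i$, $X_j$ and $Y_l$, and it is accepted exactly when $\max(i,j)\le l$. The number of accepted vertices of this last type is at most
$$\sum_l|Y_l|\,(2MQ^32^{\ell(l)})^2=4RM^2Q^{12}.$$
Hence $|F|=O(RM^2Q^{12})$.

Call $(\{i,j\},l)$ *local* if the three indices are distinct and their levels differ pairwise by at most 8. It corresponds to at least $2^{-16}Q^{12}$ vertices. Choose a random representative of every class, and call a local triple *wrong* if $F$ and $G$ disagree on its representatives. The expected number of wrong triples is at most $2^{16}|F\triangle G|/Q^{12}=O(cR)$. For small $c$, we may fix the representatives so that there are at most $R/6$ wrong triples.

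Next choose one random index from each level. The expected number of wrong triples consisting entirely of chosen indices is at most $R/(6M^3)<1$, so we may assume there are none. Add to the chosen indices all those that occur in no wrong triple. The resulting sequence $i_1<i_2<\cdots$ has at least $R/2$ terms, meets every level, and contains no wrong triple. Any three of nine consecutive terms form a local triple.

Let $\alpha_s$ be the weight in $G$ of the representative of $X_{i_{2s-1}}$, and put $d_s=\alpha_{s+1}-\alpha_s$. In combination with the representative of $Y_{i_{2s}}$, the pair with weights $\alpha_s,\alpha_{s-1}$ is accepted. The pairs with weights $\alpha_{s+1},\alpha_{s-1}$ and $\alpha_{s+1},\alpha_{s-3}$ are rejected. Therefore
$$d_s\ge1\quad(s\ge2),\qquad d_s>d_{s-2}+d_{s-3}\quad(s\ge4).$$
By induction $d_s\ge2^{\lfloor(s-2)/3\rfloor}$. We can take $s\ge R/4-1$, so some weight has absolute value at least $2^{R/12-3}$.

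For the final assertions, assume $c\le2^{-12}$ and put $M=\lfloor\sqrt{c/\epsilon}\rfloor$. Take $r=1$ for the first, and $r=\min(M^2,\lfloor(\log n)/12\rfloor)$ for the second. □

## 3 Statistical Learning-theoretic Consequences

We consider learning with a restricted focus of attention [3], using positive examples only. In a *$d$-RFA observation*, the learner names $d$ coordinates and sees their values in a fresh sample from $U_F$. For $d=1$, the distribution of the observations depends only on $\mu(F)$.

**Observation 2.** *Distinct non-empty perceptrons $F$ and $G$ satisfy $\|\mu(F)-\mu(G)\|\ge4^{-n}$.*

**Proof.** We use Chow's argument. Assume $|F|\le|G|$, and let $s$ be a slack function for $F$ that is nowhere zero on $V$. Every term of $\sum_{\mathbf x}(U_F(\mathbf x)-U_G(\mathbf x))s(\mathbf x)$ is nonnegative, and some term is positive. So the means differ. Their coordinates are fractions with denominators at most $2^n$. □

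Allowing a small constant relative error improves this bound only in the constant in the exponent.

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there are perceptrons $F,G\subseteq V$ with*
$$|F\triangle G|\ge c\max(|F|,|G|),\qquad\|\mu(F)-\mu(G)\|\le2^{-cn},\qquad\bigl||G|/|F|-1\bigr|\le2^{-cn}.$$
*Consequently, learning perceptrons to relative error $c/3$ with probability $2/3$ requires $2^{\Omega(n)}$ 1-RFA observations of positive examples, even if the coordinates are chosen adaptively.*

**Proof.** We use $O(N)$ variables, where $N=\Theta(n)$, and pad with irrelevant variables. Create $N$ items of each of the *values* $3$ and $-3$. For $0\le i\le N$, create $\lceil N2^{-i/3}\rceil+1$ items of each of the values $2^i$ and $-2^i$. For a vector $\mathbf y$ on these items, let $a(\mathbf y)$ be its total value, and put
$$T=\{\mathbf y:|\mathbf y|=3,\ a(\mathbf y)=0\}.$$

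The *kind* of $\mathbf y$ is the vector that counts its items of each absolute value. Write $\mathbf e_v$ for the unit vector belonging to absolute value $v$. The kinds that occur in $T$ are
$$\mathbf p=\mathbf e_1+\mathbf e_2+\mathbf e_3,\qquad\mathbf p'=\mathbf e_1+\mathbf e_3+\mathbf e_4,\qquad\mathbf q_i=2\mathbf e_{2^i}+\mathbf e_{2^{i+1}}\quad(0\le i<N).$$
Let $m(\cdot)$ count the members of $T$ of a given kind. Then $m(\mathbf p),m(\mathbf p')\ge N^3$ and $m(\mathbf q_i)\ge N^32^{-i-1}$.

These kinds are linearly independent. Indeed, the $\mathbf q_i$ are independent, and the coordinate $\mathbf e_3$ forces any dependence to use $\mathbf p,\mathbf p'$ only through $\mathbf p-\mathbf p'=\mathbf e_2-\mathbf e_4$. A linear functional with $\mathbf e_{2^i}\mapsto(-2)^i$ vanishes on every $\mathbf q_i$ but not on this difference.

They are, however, very nearly dependent:
$$\mathbf p-\mathbf p'-\tfrac12\mathbf q_1+\sum_{i=2}^{N-1}3\left(-\tfrac12\right)^i\mathbf q_i=3\left(-\tfrac12\right)^{N-1}\mathbf e_{2^N}.\tag{5}$$
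Let $\gamma(\mathbf k)$ be the coefficient of the kind $\mathbf k$ on the left of (5). By independence, there is a linear form $u(\mathbf y)$, whose coefficients depend only on absolute values, such that
$$u(\mathbf y)=\frac{N^3\gamma(\mathbf k)}{6m(\mathbf k)}\in[-1,1]\qquad\text{for every }\mathbf y\in T\text{ of kind }\mathbf k .$$

Both $T$ and $u$ are invariant under permuting items of equal value, and under exchanging all values with their negatives. So $\sum_{\mathbf y\in T}u(\mathbf y)y_j$ depends only on the absolute value of item $j$. By (5), and since $|\mathbf y|=3$ on $T$,
$$\Bigl|\sum_{\mathbf y\in T}u(\mathbf y)y_j\Bigr|\le N^32^{-N}\ \text{ for all }j,\qquad\Bigl|\sum_{\mathbf y\in T}u(\mathbf y)\Bigr|\le N^32^{-N}.\tag{6}$$

Add $N$ variables $\mathbf z$, and put $\tau(\mathbf z)=\sum_{j=1}^N2^{-j}(2z_j-1)$. This takes each odd multiple of $2^{-N}$ in $(-1,1)$ exactly once. For a sufficiently large number $K$, define $F$ and $G$ by the two choices of sign in
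$$K^2(|\mathbf y|-3)+Ka(\mathbf y)+\tau(\mathbf z)\le\pm u(\mathbf y),$$
with the plus sign for $F$. The two functions agree when $\mathbf y\notin T$. Both have size $\Theta(N^32^N)$, since they reject when $|\mathbf y|>3$ and accept any three items of value $-3$.

Fix $\mathbf y\in T$. The functions disagree on those $\mathbf z$ with $-|u(\mathbf y)|<\tau(\mathbf z)\le|u(\mathbf y)|$, and the sign of $u(\mathbf y)$ determines which of them accepts. This set has $2^N|u(\mathbf y)|+O(1)$ members. Apart from at most one member, it is closed under complementing all the bits of $\mathbf z$. Hence
$$\sum_{F}(1,\mathbf y,\mathbf z)-\sum_{G}(1,\mathbf y,\mathbf z)=2^N\sum_{\mathbf y\in T}u(\mathbf y)\left(1,\mathbf y,\tfrac12,\dots,\tfrac12\right)+O(|T|)$$
in each coordinate. By (6), each coordinate is $O(N^3)$. Thus the sizes have ratio $1+O(2^{-N})$, and the means differ by $O(2^{-N})$ in each coordinate. The kind $\mathbf p$ alone contributes $N^32^N/6-O(N^3)$ disagreements. This proves the three inequalities.

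No hypothesis has relative error at most $c/3$ for both targets. The transcripts of $q$ observations of the two targets can be coupled to differ with probability at most $q2^{-cn}$. A successful learner therefore needs $q\ge2^{cn}/3$. □

We now show that Theorem 1 yields a quasi-polynomial bound once the focus of attention is polylogarithmic. Say that non-empty sets $F,G$ *agree to order $d$ within $\delta$* if $|U_F(A)-U_G(A)|\le\delta$ for every event $A$ that prescribes the values of at most $d$ coordinates.

**Lemma 5.** *For every non-empty perceptron $F$ there is a multilinear polynomial $p$ of degree $O(L^2)$, whose coefficients have absolute sum $2^{O(L^3)}$, such that $p\le0$ on $V\setminus F$ and*
$$\mathbb E_{U_F}[\max(0,1-p)]\le4\epsilon.$$

**Proof.** Complementing variables multiplies the absolute sum of coefficients by at most $2^{\deg p}$, so we may use a normal representation and apply Theorem 1. Put $\Gamma=\Gamma(\mathbf h,3n^2+n)$. Apply Lemma 3 with no $v_i$ and with coefficient bound $2(3n^2+n)$. Then $\phi(\mathbf c\cdot\mathbf h)=\mathbf c\cdot\mathbf h'$ is a well-defined increasing map from $\Gamma$ to the integers. It satisfies $\phi(h_0)\ge1$ and $|\phi|\le W$, where $W=2^{O(L^2)}$.

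Let $u(\mathbf x)=\sum_{i\notin E}\tilde w_ix_i$, so that $\phi(u(\mathbf x))$ is linear in $\mathbf x$. Let $g(\mathbf x_E)$ be the largest member of $\Gamma$ not exceeding $t-\sum_{i\in E}w_ix_i$, and put $\theta(\mathbf x_E)=\phi(g(\mathbf x_E))$. If there is no such member, put $\theta(\mathbf x_E)=-W$. Define
$$q(\mathbf x)=\frac{\theta(\mathbf x_E)-\phi(u(\mathbf x))}{n\phi(h_0)} .$$
The numbers $u(\mathbf x)\pm nh_0$ lie in $\Gamma$, and $u(\mathbf x)$ exceeds $\sum_{i\notin E}w_ix_i$ by between $0$ and $nh_0=\sigma/2$. Consequently:

- If $s(\mathbf x)<0$, then $g<u$ or $g$ does not exist, so $q\le0$.
- If $s(\mathbf x)>0$, then $g\ge u-nh_0$, so $q\ge-1$.
- If $s(\mathbf x)\ge\sigma$, then $g\ge u+nh_0$, so $q\ge1$.

In particular, $\mathbb E_{U_F}[\max(0,1-q)]\le2\epsilon$.

It remains to lower the degree. In the multilinear expansion of $\theta$, a coefficient of degree $a$ has absolute value at most $2^aW$. Let $\theta_d$ consist of the terms of degree less than $d$, and write $j=|\mathbf x_E|$. If $j<d$ then $\theta_d=\theta$. If $j\ge d$ then $\binom ja\le\binom jd\binom da$ for $a<d$. In both cases,
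$$|\theta-\theta_d|\le\Delta:=3^dW\binom jd .$$
Here $\Delta$ is a polynomial of degree at most $d$ in $\mathbf x$. Define $p$ by replacing $\theta$ with $\theta_d-\Delta$ in the formula for $q$. Then $q-2\Delta\le p\le q$.

Put $\kappa=\sum_{i\in E}p_i=O(L)$. By Lemma 1,
$$\mathbb E_{U_F}[\Delta]\le D\,3^dW\,\frac{\kappa^d}{d!}\le DW\left(\frac{3e\kappa}d\right)^d .$$
This is at most $\epsilon$ when $d$ is a sufficiently large multiple of $L^2$. The coefficients of $p$ have absolute sum at most $(n+1)^d3^dW=2^{O(L^3)}$. □

**Theorem 5.** *There are $d=O(\log^2(n/\epsilon))$ and $\delta=2^{-O(\log^3(n/\epsilon))}$, depending only on $n$ and $\epsilon$, with the following property. Let $F$ be a non-empty perceptron, and let $G$ be a non-empty boolean function that agrees with it to order $d$ within $\delta$. Suppose that $|G|\ge(1-\delta)|F|$, or that $G$ is a perceptron. Then $|F\triangle G|\le\epsilon|F|$.*

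*Hence a computationally unbounded learner can estimate any non-empty perceptron to relative error $\epsilon$, with probability $1-\beta$, from $2^{O(\log^3(n/\epsilon))}\log(2/\beta)$ non-adaptive $d$-RFA observations of positive examples.*

**Proof.** It suffices to obtain error $21\epsilon$ for $\epsilon\le1/10$. Take $p$ from Lemma 5. Let $d$ and $\Lambda\ge1$ be the bounds given there on its degree and on the absolute sum of its coefficients, and put $\delta=\epsilon/(2\Lambda)$.

Suppose first that $|G|\ge(1-\delta)|F|$. The measure $\nu=(1-\delta)U_G$ is at most $U_F$ on $F$. Since $|p|\le\Lambda$, and $p\le0$ outside $F$,
$$\epsilon=2\delta\Lambda\ \ge\ \sum_{V}(U_F-\nu)\,p\ \ge\ \sum_{F}(U_F-\nu)\,p\ \ge\ 1-\nu(F)-4\epsilon .$$
Therefore $|G\setminus F|\le5\epsilon|G|$. This gives $|G|\le2|F|$, and so $|G\setminus F|\le10\epsilon|F|$. Also
$$|F\setminus G|=|F|-|G|+|G\setminus F|\le11\epsilon|F|.$$
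If $G$ is a perceptron with $|G|<|F|$, exchange the roles of $F$ and $G$.

The learner estimates each of the at most $(2n+1)^d$ relevant probabilities to within $\delta/2$. By Hoeffding's inequality and a union bound, the stated number of observations suffices. It outputs any non-empty perceptron whose probabilities are within $\delta/2$ of the estimates. The target is one such perceptron, and every other agrees with it to order $d$ within $\delta$. □

Against general boolean functions, the order in Theorem 5 cannot be made constant.

**Theorem 6.** *Let $d\ge1$, $k=10d^2$ and $N\ge k$ be integers. There are a perceptron $F$ and a boolean function $G$, on $O(kN)$ variables, with $|F\triangle G|\ge k^{-O(k)}|F|$. They agree to order $d$ within $k^{O(k)}2^{-N}$, and $\bigl||G|/|F|-1\bigr|\le k^{O(k)}2^{-N}$.*

*In particular, for a small constant $c>0$ and large $n$, order $c\sqrt{\log n/\log\log n}$ and precision $2^{-cn/\log n}$ do not guarantee relative error $1/n$ against such functions.*

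**Proof.** Take classes $C_0,\dots,C_N$ of items with $|C_i|=k+\lceil N2^{-i/k}\rceil$. There are $n_0=O(kN)$ items in all. The *level* of a vector $\mathbf y$ with $|\mathbf y|=k$ is the largest $i$ such that it contains an item of $C_i$. Let $F$ accept when $|\mathbf y|<k$, or when $|\mathbf y|=k$ and the level is even. This is a perceptron, with weight $1-\eta(-2k)^i$ on $C_i$ and threshold $k$, for small $\eta>0$.

Lagrange interpolation at the nodes $1,10,40,\dots,10d^2$ gives $f(0)=\sum_j\lambda_jf(j)$ for every polynomial $f$ of degree at most $d$. Here $\lambda_1>0$, $\sum_j\lambda_j=1$, and
$$|\lambda_{10i^2}|=\frac1{10i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{9i^2}.$$
So the negative coefficients have absolute sum at most $1/2$, and the positive ones have sum at most $3/2$.

The *type* of a vector with $k$ items is the multiset of their $k$ class labels. We regard a measure on types as a measure on vectors, spreading each mass uniformly. The average over a type of a polynomial of degree at most $d$ is a polynomial of degree at most $d$ in the label counts. Write $\nu\equiv\nu'$ if two signed measures give the same integral to every polynomial of degree at most $d$.

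Let $\nu_0=\alpha_0$ be the unit mass on the type of level 0. Given a measure $\nu_i$ on level $i$, obtain $\nu_i^{(j)}$ by changing a uniformly random $j$ of the $k$ labels to $i+1$. The new label counts are affine in the indicator vector of the changed labels. Hence the integral against $\nu_i^{(j)}$ of a polynomial of degree at most $d$ is a polynomial of degree at most $d$ in $j$. It follows that
$$\nu_i\equiv\sum_j\lambda_j\nu_i^{(j)}=\alpha_{i+1}-\nu_{i+1},$$
where $\alpha_{i+1}$ collects the positive terms and $\nu_{i+1}$ the negative ones. Both are nonnegative measures on level $i+1$.

The mass of $\nu_i$ is at most $2^{-i}$, and that of $\alpha_i$ is at most $3\cdot2^{-i}$. By telescoping,
$$\sum_{i=0}^N(-1)^i\alpha_i\equiv(-1)^N\nu_N.\tag{7}$$
A type of level $i$ contains at least $N^k2^{-i}/k!$ vectors. So the function $h=\frac{N^k}{3\,k!}\sum_i\alpha_i$ takes values in $[0,1]$.

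Add $N$ groups of $d+1$ variables $\mathbf z$, on which $F$ does not depend. Let $\xi(\mathbf z)\in[0,1)$ have the $N$ group parities as its binary digits. Its distribution is unchanged by fixing any $d$ variables. Obtain $G$ from $F$ by reversing the output wherever $\xi(\mathbf z)<h(\mathbf y)$. For each $\mathbf y$, the fraction of outputs reversed is between $h(\mathbf y)$ and $h(\mathbf y)+2^{-N}$.

Measure sizes in units of $2^{(d+1)N}$. Then
$$\frac{N^k}{k!}\le|F|\le(n_0+1)^k,\qquad|F\triangle G|\ge\frac{N^k}{3\,k!}\ge k^{-O(k)}|F| .$$
For any event $A$ prescribing at most $d$ coordinates, (7) gives
$$\bigl||F\cap A|-|G\cap A|\bigr|\le2^{-N}(N^k+n_0^k)\le k^{O(k)}2^{-N}|F| .$$
Taking $A$ to be the whole cube bounds the ratio of the sizes, and the bound on the marginals then follows.

For the last assertion, take $N=\Theta(n/k)$ and pad with irrelevant variables. With $c$ small, the factors $k^{O(k)}$ are less than $n$. □

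### 3.1 Conclusions and Open Problems

For relative error, we have determined the number of bits needed per weight up to logarithmic factors, for small $\epsilon\ge n^{-2}$. At small constant error, we have determined the number needed per coordinate of the center of gravity up to a constant factor.

The power of the logarithm in Theorem 2 remains open. In particular, our bound for fixed $\epsilon$ is quasi-polynomial in $n$, and we do not know whether polynomial weights suffice. Theorem 3 suggests $n^{O(1/\sqrt\epsilon)}$ as a possible answer.

There is also a gap between the orders in Theorems 5 and 6. The error in Theorem 6 shrinks as the order grows, so it remains possible that an order depending only on $\epsilon$ is enough. Finally, Theorem 5 bounds only the number of observations. We have not given an efficient method for finding a perceptron that matches them.
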